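# The Price of Negative Weights in Time-Varying Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider distributed averaging on n nodes whose communication graph changes arbitrarily. An anonymous rule gives each connected component symmetric weights, possibly negative, that would average it if the graph stayed fixed. We bound the contraction over a jointly connected time interval, independently of the length of the interval and the signs of the weights. The transient does depend on the signs, through the largest p for which the rule is nonexpansive in the ℓ_p norm. From initial values in [−1,1], the largest attainable node value is $n^{1/p+o(1)}$, and it is $\Theta(n^{1/p})$ if the rule uses finitely many component matrices. For such finite rules, the worst-case total movement of the values is $O(n^2)$ if all weights are nonnegative, and at least exponential in n otherwise.

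*Key words:* Average consensus; Negative weights; Paracontracting matrices; Overshoot.

## 1 Introduction

Let the nodes $1,\ldots,n$, where $n\ge2$, hold a vector $x(t)\in\mathbf R^n$, and let $\mathcal G(t)$ be their undirected communication graph at time t. We study the iteration

$$x(t+1)=W(t)x(t),\tag{1}$$

where $W(t)$ is symmetric, its rows sum to one, and its off-diagonal entries vanish outside the edges of $\mathcal G(t)$.

Xiao, Boyd and Lall [12] proved that with Metropolis weights, (1) converges to the average whenever the recurring graphs are jointly connected, i.e., have a connected union. Their proof uses a theorem on paracontracting matrices [5]. They point out that this method tolerates negative weights, which often give the fastest convergence on a fixed graph [11], and suggest that such weights might also help on time-varying graphs. We ask what negative weights can cost there. How slowly can the iteration converge, how large can the values become, and how far can they travel?

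For nonnegative doubly stochastic weights, Nedić et al. [9] showed that each jointly connected interval multiplies the variance by at most $1-w/(2n^2)$, where w bounds the edge weights and self-weights from below. Their proof uses the fact that the values of an isolated group stay in their initial convex hull, which fails for negative weights. General estimates for projection methods (e.g., [2]) need no sign condition, but depend on the length of the interval.

Trajectories of finite paracontracting families have finite length [10]; see also [7] for relaxed projections. These results do not determine how the length grows with the size of a network. Chazelle [3,4] obtained exponential upper and lower bounds on the related s-energy, for convex averaging that need not preserve the average.

In this paper we extend the rate of [9] to symmetric weights of any sign. We then show that a single exponent, defined from the component matrices alone, determines both the growth of the overshoot and the threshold between polynomial and exponential movement. We know of no earlier treatment of these last two questions.

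## 2 Weight rules and the critical exponent

A *block* is a symmetric matrix $A\in\mathbf R^{k\times k}$, $k\ge2$, with

$$A\mathbf 1=\mathbf 1,\qquad \gamma(A):=\|A-(1/k)\mathbf 1\mathbf 1^T\|_2<1 .$$

In particular, $\|Av\|_2<\|v\|_2$ for every nonconstant v. A *rule* is a nonempty set of blocks. The matrix $W(t)$ is *admissible* if it fixes the isolated nodes of $\mathcal G(t)$ and acts on every other component as a block of the rule.

Nodes are anonymous and the graphs are unrestricted, so any block may be placed on any ordered tuple of distinct nodes. A typical rule has one block for each connected graph. It becomes a finite rule when the size of the components is bounded.

Write $\|A\|_r$ for the operator norm on $\ell_r$. The *critical exponent* of a rule and its conjugate are defined by

$$p=\sup\{r\ge2 : \|A\|_r\le1\text{ for all blocks }A\text{ of the rule}\},\qquad 1/p+1/q=1 .$$

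The norm $\|A\|_r$ is unchanged if complex vectors are allowed. (For finite r, apply A to $\operatorname{Re}(e^{i\theta}x)$ and average the r-th powers over θ.) By symmetry, continuity and the Riesz–Thorin theorem,

$$\|A\|_r\le 1\text{ for all blocks of the rule}\iff q\le r\le p .\tag{2}$$

Since rows sum to one, $p=\infty$ exactly when all weights are nonnegative. We give three examples.

- *Metropolis weights* put $1/(1+\max\{d_i,d_j\})$ on the edge $\{i,j\}$, where $d_i$ is the current degree of i. Here $p=\infty$.

- *The fastest weights* [11] on a star with $m\ge2$ leaves put $2/(m+2)$ on each edge. Let v be 0 at the center and 1 at the leaves. As $m\to\infty$, $\|Av\|_r^r-\|v\|_r^r\to2^r-2r$, which is positive for $r>2$. So a rule containing all these blocks has $p=2$.

- *An over-relaxed triangle* has $A=\frac{1+\theta}{3}\mathbf 1\mathbf 1^T-\theta I$. When $\theta+1/\theta=1+3/\sqrt7$, with $\theta\approx0.695$, its exponent is $p=4$ (see §4.3).

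## 3 Convergence rate

Given x, sort its entries within each component of $\mathcal G(t)$. Let $Q_t(x)$ be the sum, over all components, of the squared differences of consecutive entries. Put $\Phi(T)=W(T-1)\cdots W(0)$.

**Theorem 1** *Suppose that $\mathcal G(0),\ldots,\mathcal G(T-1)$ are jointly connected, and that the admissible matrices $W(t)$ satisfy*

$$\|x\|_2^2-\|W(t)x\|_2^2\ge\eta\,Q_t(x)\quad\text{for all }x\text{ and all }t<T,\tag{3}$$

*where $\eta>0$. Then*

$$\|\Phi(T)-(1/n)\mathbf 1\mathbf 1^T\|_2^2\le1-2\eta\sin^2\frac{\pi}{2n}\le1-\frac{2\eta}{n^2}.$$

Some comments on condition (3) follow.

- It always holds with $\eta=(1-\gamma^2)/2$, where γ is the largest $\gamma(A)$ among the blocks used. Indeed, the squared deviations from the mean of a component add up to at least half its squared range. So every finite rule reduces the Euclidean error by a factor ε within $O(n^2\log(1/\epsilon))$ jointly connected intervals, however long they are.

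- If all edge weights and self-weights are at least $w>0$, it holds with $\eta=w/2$ by [9, Lemmas 1 and 2]. This recovers the bound of [9] for symmetric matrices.

- It holds if $I-W(t)^2\succeq\eta L(t)$, where $L(t)$ is the graph Laplacian, because every consecutive gap in a component is spanned by an edge. On a fixed path, $W=I-wL$ permits $\eta=2w-4w^2$. Letting $w\to0$ shows that the factor 2 in front of the sine cannot be raised above 4.

### 3.1 An inequality along trajectories

The following lemma is a time-varying form of Fiedler's bound on algebraic connectivity [6]. Sorting the values is a familiar device [8,9]. In place of the convex hull property, we use the maxima over time of the sorted partial sums.

**Lemma 1** *Let $\mathcal G(0),\ldots,\mathcal G(T-1)$ be jointly connected. Let $x(0),\ldots,x(T)$ be any vectors with zero sum such that $x(t)$ and $x(t+1)$ have the same sum on each component of $\mathcal G(t)$. Then*

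$$4\sin^2\frac{\pi}{2n}\,\|x(0)\|_2^2\le\sum_{t=0}^{T-1}\big(Q_t(x(t))+Q_t(x(t+1))\big).\tag{4}$$

**Proof.** For y with zero sum, let $y_{[1]}\ge\cdots\ge y_{[n]}$ be its entries, and define $S(y)\in\mathbf R^{n-1}$ by $S_m(y)=y_{[1]}+\cdots+y_{[m]}$. Let D be the tridiagonal matrix of order $n-1$ with diagonal entries 2 and adjacent entries −1. Its least eigenvalue is $4\sin^2(\pi/2n)$, and

$$S(y)\ge0,\qquad (DS(y))_m=y_{[m]}-y_{[m+1]}\ge0,\qquad S(y)^TDS(y)=\|y\|_2^2 .$$

Put $M_m=\max_{0\le t\le T}S_m(x(t))$.

Fix m. Choose a time $t_0$ and a set U of m nodes whose values at time $t_0$ sum to $M_m$. The sum over U can change only at steps whose graph has an edge leaving U, and at least one such step exists. If there is one with $t\ge t_0$, take the first and put $y=x(t)$. Otherwise take the last such step t and put $y=x(t+1)$.

In both cases y has sum $M_m$ over U. Hence $S_m(y)=M_m$, and U carries the m largest entries of y. Since $S(y)\le M$,

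$$\epsilon_m:=y_{[m]}-y_{[m+1]}=(DS(y))_m\ge(DM)_m .$$

Some component of $\mathcal G(t)$ meets both U and its complement. Therefore the interval $(y_{[m+1]},y_{[m]})$ lies within a gap between consecutive values of that component. Distinct indices m that select the same t and y give disjoint intervals. It follows that $\|\epsilon\|_2^2$ is at most the right side of (4).

Finally, with $S=S(x(0))$,

$$\|x(0)\|_2^2=S^TDS\le M^TDS\le\epsilon^TS\le\frac{\|\epsilon\|_2\,\|x(0)\|_2}{2\sin(\pi/2n)} .\qquad∎$$

### 3.2 Proof of Theorem 1

It suffices to consider $x(0)$ with zero sum. The eigenvalues of $W=W(t)$ lie in $[-1,1]$, so $W^2-W^4\preceq I-W^2$. By (3), both $\eta Q_t(x(t))$ and $\eta Q_t(x(t+1))$ are therefore at most $\|x(t)\|_2^2-\|x(t+1)\|_2^2$. Summing over t and applying Lemma 1 gives

$$4\eta\sin^2\frac{\pi}{2n}\,\|x(0)\|_2^2\le2\big(\|x(0)\|_2^2-\|x(T)\|_2^2\big).$$

Since $\sin(\pi/2n)\ge1/n$, the theorem follows. ∎

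## 4 Overshoot and total movement

For a given rule, define

$$\Gamma(n)=\sup\ \sup_t\|x(t)\|_\infty,\qquad V_s(n)=\sup\ \sum_{t\ge0}\|x(t+1)-x(t)\|_s^s .$$

The outer suprema are over admissible sequences and initial vectors with $\|x(0)\|_\infty\le1$. The second quantity is a form of the kinetic s-energy of [3]. Below, c and C denote positive constants that may depend on the rule and the exponents, but not on n.

**Theorem 2**

*(a) Every rule satisfies $\Gamma(n)\le n^{1/p}$, and $\Gamma(n)\ge c\,n^{1/r}$ for each finite $r>p$.*

*(b) If the rule is finite and has a negative weight, then $2<p<\infty$ and*

$$c\,n^{1/p}\le\Gamma(n)\le n^{1/p}.$$

**Theorem 3** *Let $1\le s\le2$.*

*(a) If $s<q$, then $V_s(n)\ge e^{cn}$ for all large n.*

*(b) If $s\ge q$ and the rule is finite, then $V_s(n)\le Cn^2$.*

*(c) For Metropolis weights, with components of any size, $V_1(n)\le n^2/2$.*

We note three consequences.

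- One negative entry in one block, however small, makes the worst-case overshoot grow as a power of n, and makes $V_1(n)$ at least exponential. In load balancing, a step must transfer at least $\|x(t+1)-x(t)\|_1/2$ units, so the worst-case traffic is at least exponential too.

- The triangle of §2 has overshoot $\Theta(n^{1/4})$, and its threshold for $V_s$ is $s=4/3$. Using the fastest weights on every component gives overshoot $n^{1/2-o(1)}$, the worst exponent of any rule.

- Joint connectivity does not prevent these effects. The lower bounds use finite sequences, which can be continued to satisfy the connectivity condition of [12].

### 4.1 Programs

Fix a $k\times k$ block A of the rule. A *program* acts on a finite set of real registers by a finite sequence of the following moves:

1. apply A to an ordered k-tuple of distinct registers;
2. replace the contents of some registers by their mean;
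3. multiply one register by a number in $[-1,1]$.

The last two moves need not be admissible, but they may be used in proving lower bounds.

**Lemma 2** *Suppose that a program on at most $n/2$ registers starts from all ones and ends at y. Then $\Gamma(n)\ge\|y\|_\infty$. For $s\ge1$, $V_s(n)$ is at least the sum of $\|Au-u\|_s^s$ over the inputs u of its moves of type 1.*

**Proof.** Represent the register vector y by $(y,-y,0)\in\mathbf R^n$. A move of type 1 becomes an admissible step with two copies of A. The other moves become doubly stochastic matrices. For type 3, the matrix mixes the two nodes holding $y_i$ and $-y_i$.

The final maximum norm, and the total movement in the admissible steps, are convex functions of each of these doubly stochastic matrices when the others are fixed. Choose either quantity. By Birkhoff's theorem, we can replace the matrices one at a time by permutations without decreasing it. Relabeling nodes removes the permutations and leaves an admissible sequence. ∎

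The next lemma uses tensor powers and the method of types. For a related connection between tensor powers and $\ell_r$ norms, see the work of Aubrun and Nechita [1] on catalytic majorization.

**Lemma 3** *Let $1\le r<\infty$ and $\|A\|_r>1$. There are positive integers $K\ge k,\ell,\ell'$, a number $\lambda>0$, and a program on K registers that turns ℓ ones, padded with zeros, into $\ell'$ copies of λ, padded with zeros. Moreover,*

$$\ell'\lambda^r\ge4\ell,\qquad\ell'\lambda^2\le\ell.\tag{5}$$

**Proof.** Let $r'$ be conjugate to r. Choose $\|v\|_r=\|z\|_{r'}=1$ with $\rho=z^TAv>1$. Take $m\ge1$ with $\rho^m\ge4(m+1)^{2k}$, and put $K=k^m$. The matrix $A^{\otimes m}$ is a product of moves of type 1, one tensor factor at a time.

Each of $v^{\otimes m}$ and $z^{\otimes m}$ takes at most $(m+1)^k$ values, and $(z^{\otimes m})^TA^{\otimes m}v^{\otimes m}=\rho^m$. So they have level sets U and $U'$, with respective values α and β, such that

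$$|\alpha\beta|\,|\mathbf 1_{U'}^TA^{\otimes m}\mathbf 1_U|\ge4 .$$

Put $\ell=|U|$, $\ell'=|U'|$ and $\lambda=|\mathbf 1_{U'}^TA^{\otimes m}\mathbf 1_U|/\ell'$. Since $|\alpha|\le\ell^{-1/r}$ and $|\beta|\le\ell'^{\,-1/r'}$, we get $\lambda\ge4(\ell/\ell')^{1/r}$. This gives the first inequality in (5).

The program applies $A^{\otimes m}$ to $\mathbf 1_U$, averages over $U'$, corrects the sign, and clears the other registers. The second inequality holds because no move increases the Euclidean norm. ∎

We call this program a *converter*. By linearity, it also turns ℓ copies of any σ into $\ell'$ copies of λσ. By (5), if $r>2$ then $\lambda>1$ and $\ell'<\ell$. If $r<2$ then $\lambda<1$ and $\ell'>\ell$.

### 4.2 Proof of Theorem 2(a)

By (2), $\|x(t)\|_\infty\le\|x(t)\|_p\le\|x(0)\|_p\le n^{1/p}$.

For a finite multiset X of nonnegative numbers, let $\operatorname{cost}(X)$ be the least number of registers on which a program, started from all ones, can end with X among its contents. Cost is subadditive under multiset union, and does not increase when elements are deleted or decreased. A single number in $[0,1]$ costs one.

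**Lemma 4** *If $2<r<\infty$ and $\|A\|_r>1$, then $\operatorname{cost}(y)\le Cy^r$ for all $y\ge1$.*

**Proof.** Put $\varrho=\ell/\ell'\in(1,\lambda^r]$. Define $m_1=1$ and $m_{i+1}=\lceil\varrho m_i\rceil$, so that $m_i\le C\varrho^i$. Run $m_J$ converters on ones, then $m_{J-1}$ converters on their outputs, and so on. There are enough inputs because $\ell'm_{i+1}\ge\ell m_i$. The last converter produces $\lambda^J$, and at most $K\sum_{i\le J}m_i\le C\lambda^{rJ}$ registers are used. Take the least $J\ge1$ with $\lambda^J\ge y$. ∎

For $r>p$, some block has $\|A\|_r>1$. Lemmas 2 and 4, together with $\Gamma(n)\ge1$, give the lower bound. ∎

### 4.3 Proof of Theorem 2(b)

A converter discards the contents of many registers. At the critical exponent, a fixed fractional loss at each stage would lose a power of n, so almost all outputs must be reused. We first find a move that conserves the $\ell_p$ norm while shifting its weight toward larger values.

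**Lemma 5** *Let A be a block with a negative entry, and let p be the critical exponent of $\{A\}$. Then $2<p<\infty$, and there is a vector v for which $a_i=|v_i|$ and $b_i=|(Av)_i|$ satisfy*

$$\sum_ia_i^p=\sum_ib_i^p=1,\qquad\Delta:=\sum_ib_i^p\log b_i-\sum_ia_i^p\log a_i>0 .$$

Here and below, zero entries are omitted from sums involving logarithms or complex powers.

**Proof.** Since $\|A\|_\infty>1$, p is finite. Take $r_j\downarrow p$ and vectors $v^{(j)}$ with $\|Av^{(j)}\|_{r_j}>\|v^{(j)}\|_{r_j}=1$. A limit point v satisfies $\|Av\|_p=\|v\|_p=1$. For small $y\perp\mathbf 1$, uniformly in $r\in[p,p+1]$,

$$\|\mathbf 1+Ay\|_r^r-\|\mathbf 1+y\|_r^r=\tfrac{r(r-1)}2\big(\|Ay\|_2^2-\|y\|_2^2\big)+O(\|y\|_2^3)\le0 .$$

Hence v is not constant. Thus $\|Av\|_2<\|v\|_2$, and $p>2$.

As in the proof of the Riesz–Thorin theorem, consider the entire function

$$h(z)=\sum_{i,j}\operatorname{sgn}((Av)_i)\,b_i^{p(1-z)}A_{ij}\operatorname{sgn}(v_j)\,a_j^{pz}.$$

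We have $h(1/p)=1$. By (2) and Hölder's inequality, $|h|\le1$ on the strip $1/p\le\operatorname{Re}z\le1/2$. The vector $(\operatorname{sgn}(v_j)a_j^{p/2})_j$ is not constant, so $|h(1/2)|<1$ and h is not constant.

The nonnegative function $\|x\|_p^p-\|Ax\|_p^p$ vanishes at v, so its gradient vanishes there. In entrywise notation,

$$A\big(\operatorname{sgn}(Av)\,b^{p-1}\big)=\operatorname{sgn}(v)\,a^{p-1}.$$

This gives $h'(1/p)=-p\Delta$, and so $\Delta\ge0$. If $\Delta=0$, then $h-1$ has a zero of finite order at least two at $1/p$. Its leading term has positive real part along some ray entering the open strip, which contradicts $|h|\le1$. ∎

The argument for $\Delta>0$ applies at any finite $r>2$ for which $\|A\|_r=1$ is attained at a nonconstant vector. That vector is then expanded at slightly larger exponents, so r is the critical exponent.

This verifies the triangle example. For $y\perp\mathbf 1$ in $\mathbf R^3$, put $P_j=\sum_i y_i^j$. Then $P_4=P_2^2/2$, and for real ξ,

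$$\|\xi\mathbf 1+y\|_4^4-\|\xi\mathbf 1-\theta y\|_4^4=6(1-\theta^2)P_2\xi^2+4(1+\theta^3)P_3\xi+\tfrac12(1-\theta^4)P_2^2 .$$

We have $P_3^2\le P_2^3/6$, with equality at $y=(2,-1,-1)$. The largest discriminant over unit vectors y is therefore zero when $2(1+\theta^3)^2=9(1-\theta^2)(1-\theta^4)$, which is the condition in §2.

We now apply the move of Lemma 5 at many scales at once. A *profile* is a continuous nonincreasing function $F:\mathbf R\to[0,\infty)$ that tends to zero at $+\infty$. Let $[F]$ be the multiset in $[1,\infty)$ that has exactly $\lfloor F(u)\rfloor$ elements at least $e^u$, for every $u\ge0$. Let Λ bound $|\log a_i|$ and $|\log b_i|$ for all nonzero entries.

**Lemma 6** *Let P and R be profiles, and put*

$$F(u)=P(u)+\sum_iR(u-\log a_i),\qquad F^+(u)=P(u)+\sum_iR(u-\log b_i).$$

*If $Y\ge1$ and $F^+(\log Y)<1$, then*

$$\operatorname{cost}([F^+])\le\operatorname{cost}([F])+kR(-\Lambda)+(k+1)\operatorname{cost}(Y).$$

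**Proof.** Let Z be the multiset in $[e^{-\Lambda},\infty)$ with $\lfloor R(u)\rfloor$ elements at least $e^u$, for every $u\ge-\Lambda$. Let X consist of $[P]$ and all numbers $\sigma a_i$ with $\sigma\in Z$ and $1\le i\le k$.

For $u\ge0$, X has at most $\lfloor F(u)\rfloor$ elements at least $e^u$. So its elements in $[1,\infty)$ can be obtained by decreasing distinct elements of $[F]$. The others need at most $kR(-\Lambda)$ new registers.

For each $\sigma\in Z$, use sign changes and A to turn $\sigma a$ into $\sigma b$. For $u\ge0$, the number of elements at least $e^u$ is now

$$\lfloor P(u)\rfloor+\sum_i\lfloor R(u-\log b_i)\rfloor\ge F^+(u)-(k+1).$$

After adding $k+1$ copies of Y, we can obtain $[F^+]$ by deleting and decreasing elements. ∎

To prove Theorem 2(b), choose a block A whose exponent equals that of the finite rule. By Lemma 2, it suffices to show that $\operatorname{cost}(y)\le Cy^p$ for $y\ge1$.

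*Step 1: a traveling profile.* Let $\nu_a$ be the probability measure that places mass $a_i^p$ at $\log a_i$ for each i, and define $\nu_b$ likewise. Put $\tau=\Delta/2$ and

$$\kappa(u)=\nu_a(-\infty,u]-\nu_b(-\infty,u],\qquad\chi=\mathbf 1_{[0,\tau)},\qquad\omega=\kappa-\nu_a*\chi .$$

These functions are bounded and compactly supported, with integrals Δ, τ and τ. Since $(\nu*\chi)(u)=\nu(u-\tau,u]$, we have

$$\kappa=\omega+\nu_a*\chi,\qquad\kappa(\cdot-\tau)=\omega+\nu_b*\chi.\tag{6}$$

Let $g(u)=1/\cosh(\delta u)$, so that $|g'|\le\delta g$. For $f\in\{\kappa,\chi,\omega\}$, as $\delta\to0$, we have $(f*g)/g\to\int f>0$ and $(f*g)'/g\to0$, uniformly in u. Fix $\delta>0$ so small that each $f*g$ lies between positive multiples of g, and each $e^{-pu}(f*g)(u)$ is decreasing.

Take $H\ge1$ large, an integer $J\ge1$, and $N=He^{pJ\tau}$. The constants c and C below are independent of H and J. Define the profiles

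$$F_j(u)=Ne^{-pu}(\kappa*g)(u-j\tau),\qquad 0\le j\le J .$$

Define $R_j$ and $P_j$ in the same way, with χ and ω in place of κ. Then

$$\sum_iR_j(u-\log a_i)=Ne^{-pu}(\nu_a*\chi*g)(u-j\tau),$$

and similarly for b. By (6), Lemma 6 applies to $P_j$ and $R_j$, with $F=F_j$ and $F^+=F_{j+1}$. Also,

$$F_j(u)\le CNe^{\delta j\tau-(p+\delta)u},\qquad R_j(-\Lambda)\le CNe^{-\delta j\tau},\qquad F_J(J\tau)\ge cH.\tag{7}$$

*Step 2: the first and last profiles.* We use Lemma 4 with $r=p+\delta/2$. By (7), $[F_0]$ has at most $CN$ elements, and the i-th largest is at most $(CN/i)^{1/(p+\delta)}$. Since $r<p+\delta$, adding their costs gives $\operatorname{cost}([F_0])\le CN$.

The multiset $[F_J]$ has at least $\lfloor cH\rfloor$ elements that are at least $e^{J\tau}$. Decrease them to $e^{J\tau}$ and run the program of Lemma 4 on those registers. For large H, this produces

$$y_J=c_1H^{1/r}e^{J\tau},$$

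where $c_1>0$ is independent of H and J. Hence $\operatorname{cost}(y_J)\le\operatorname{cost}([F_J])$.

*Step 3: the rounding losses.* By (7), $F_j(\log Y_j)<1$ for

$$Y_j=C(Ne^{\delta j\tau})^{1/(p+\delta)}=\varepsilon\zeta^{J-j}y_J\ge1,$$

where $\zeta=e^{-\delta\tau/(p+\delta)}<1$ and $\varepsilon=(C/c_1)H^{1/(p+\delta)-1/r}$. Applying Lemma 6 J times, we obtain

$$\operatorname{cost}(y_J)\le CN+(k+1)\sum_{j=1}^J\operatorname{cost}(\varepsilon\zeta^{J-j}y_J).\tag{8}$$

Since $\varepsilon\to0$ as $H\to\infty$, we can fix H so that

$$y_0=c_1H^{1/r}\ge1,\qquad\varepsilon\le1,\qquad e^{p\tau}(k+1)\varepsilon^p/(1-\zeta^p)\le1/2 .$$

Then $CN=C_Hy_J^p$, with $C_H$ independent of J.

Let $B(y)=\sup_{1\le x\le y}\operatorname{cost}(x)/x^p$, which is finite by Lemma 4. For $x\in[y_{i-1},y_i]$ with $1\le i\le J$, inequality (8) with i in place of J gives

$$\operatorname{cost}(x)/x^p\le e^{p\tau}\operatorname{cost}(y_i)/y_i^p\le e^{p\tau}C_H+B(y_J)/2 .$$

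Therefore $B(y_J)\le\max\{B(y_0),2e^{p\tau}C_H\}$ for every J. So B is bounded, as required. ∎

### 4.4 Proof of Theorem 3

*(a)* By (2), some block has $\|A\|_s>1$. Take its converter for $r=s<2$. We construct programs $\Pi_d$ whose input is ℓ registers holding a common value σ, and which use a workspace of $(d+1)K$ further registers with arbitrary contents. Write the movement of $\Pi_d$ in moves of type 1 as $E_d|\sigma|^s$.

The program $\Pi_0$ clears $k-1$ workspace registers and applies A to $(\sigma,0,\ldots,0)$. Only constant vectors are fixed by A, so $E_0>0$.

The program $\Pi_d$ clears $K-\ell$ workspace registers and runs the converter. From the outputs it forms $\lfloor\ell'/\ell\rfloor$ disjoint groups of size ℓ. It then runs $\Pi_{d-1}$ on each group in turn, reusing the same $dK$ other workspace registers. Since $\ell'>\ell$, (5) gives

$$E_d\ge\lfloor\ell'/\ell\rfloor\lambda^sE_{d-1}\ge\frac{\ell'\lambda^s}{2\ell}E_{d-1}\ge2E_{d-1}.$$

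By Lemma 2, $V_s(n)\ge2^dE_0$ whenever $n\ge2(d+2)K$.

*(b)* We use the potential $\Psi(x)=\sum_{i,j}|x_i-x_j|^s$; weighted sums of this kind appear in [4]. Consider a block A that changes the values v of one component to $w=Av$. By (2),

$$f(\xi):=\|v-\xi\mathbf 1\|_s^s-\|w-\xi\mathbf 1\|_s^s\ge0\quad\text{for all real }\xi .$$

So the total contribution to Ψ of pairs with exactly one node in the component does not increase. The pairs inside the component contribute a decrease of

$$\Psi(v)-\Psi(w)=\sum_jf(v_j)+\sum_jf(w_j).\tag{9}$$

We claim that (9) is positive for nonconstant v. For $s=2$, f is the positive constant $\|v\|_2^2-\|w\|_2^2$. For $s<2$, note that w is not a permutation of v, since its Euclidean norm is smaller. So some value ξ occurs more often in w than in v. For small $h>0$,

$$f(\xi+h)+f(\xi-h)-2f(\xi)\le-2h^s+O(h^2)<0 .$$

Since $f\ge0$, this forces $f(\xi)>0$, and the claim follows.

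Both (9) and $\|Av-v\|_s^s$ are continuous, homogeneous of degree s, and unchanged when a constant is added to v. Compactness and finiteness of the rule give

$$\|Av-v\|_s^s\le C\big(\Psi(v)-\Psi(Av)\big).$$

Applying the blocks of each step one at a time and telescoping, we bound the total movement by $C\Psi(x(0))\le C2^sn^2$.

*(c)* Let $G(x)=\sum_{i<j}|x_i-x_j|=\sum_j(n+1-2j)x_{[j]}$. We show that every Metropolis matrix W satisfies

$$2\sum_{i<j}W_{ij}|x_i-x_j|\le G(x)-G(Wx).\tag{10}$$

Up to a constant vector, x is the integral of the indicators of its upper level sets. The left side of (10) and $G(x)$ are additive in this decomposition, while $G(Wx)$ is subadditive. So we may assume that $x=\mathbf 1_U$, with $|U|=m$.

Put $z=Wx\in[0,1]^n$, and let $N(u)$ count the nodes with $\min\{z_i,1-z_i\}>u$. Since x and z have equal sums,

$$G(x)-G(z)=\sum_j|2m+1-2j|\,|x_{[j]}-z_{[j]}|\ge\frac12\int_0^\infty N(u)^2\,du .$$

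The inequality holds because any N of the numbers $1,1,3,3,\ldots$ sum to at least $N^2/2$.

Metropolis weights satisfy $W_{ii}\ge1/(1+d_i)\ge W_{ij}$ for $j\ne i$. Hence both ends of an edge that leaves U and has weight greater than u are counted by $N(u)$. These edges form a bipartite graph, so there are at most $N(u)^2/4$ of them. Integrating over u proves (10).

The left side of (10) is at least $\|Wx-x\|_1$. Telescoping bounds the total movement by $G(x(0))\le n^2/2$. ∎

## 5 Concluding remarks

For a finite rule, negative weights leave intact the bound of $O(n^2\log(1/\epsilon))$ jointly connected intervals. Along the way, however, they allow values of order $n^{1/p}$ and exponentially long trajectories. The exponent also gives a design constraint. Requiring $\|A\|_r\le1$ for a chosen $r>2$ is convex in the weights and guarantees overshoot at most $n^{1/r}$. By Theorem 2, it is also necessary for overshoot $O(n^{1/r})$.

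Our lower bounds use the freedom to connect any nodes, and we do not know the overshoot when all communication graphs must lie in a fixed path or grid. We have also not determined the precise growth of $V_s(n)$ for $s<q$.
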